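\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{Near-Minimum Energy Filtering with Finitely Many States:\\ A Dichotomy for Compact Embedded Systems with Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding a state manifold in Euclidean space can reduce minimum energy filtering to a Riccati equation, at the price of allowing past states to leave the manifold.
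This paper constrains the whole trajectory, and asks when a filter with finitely many states can come within a fixed factor of the global minimum energy for all data, gains and horizons.
We consider orbits of compact connected rotation groups of $\R^m$, with isotropic process noise and arbitrary time-varying implicit linear outputs.
Filters must have either a continuous update, or globally subanalytic update and output maps.
There are exactly two cases.
If the orbit is a great sphere, as it is for unit quaternions, then one modified Riccati equation gives the entire constrained value function within a factor of $6$, and a hybrid filter with $O(m^3\eps^{-12})$ states gives an estimate whose energy is within a factor of $1+\eps$ of the minimum.
On every other orbit, no such filter attains any finite factor.
\end{abstract}

\section{Introduction}

A minimum energy filter reports the final state of the trajectory that explains the data with the least noise \cite{mortensen}.
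For linear systems this is the Kalman filter.
On a manifold it requires the solution of a Hamilton--Jacobi equation, and must be approximated.
Second-order and higher-order filters \cite{zamani2013,saccon,breiten} expand the value function locally.
The near-optimal filters of \cite{coote,zamani2011} have an additive optimality gap that depends on the realised estimation error.
Global alternatives include min-plus expansions \cite{sridharan} and spectral dynamic programming \cite{liuqi}, whose error bound depends on the horizon and on the size of the data.
In stochastic filtering there are classical obstructions to exact finite-dimensional filters \cite{cm}, but these do not address approximation.

Van Goor and Mahony \cite{vgm} proposed to obtain a filter that is both global and optimal by embedding a homogeneous space in $\R^m$ so that its dynamics and outputs become linear.
Their value function is quadratic, and their observer tracks a critical point of its restriction to the manifold.
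Only the \emph{final} state is constrained in this construction, so the trajectory that explains the data need not be one the system can follow.
This leaves two questions.
Can an embedding solve the problem in which \emph{every} state is constrained?
And is their example, the unit quaternions, typical of the class?

In this paper, we answer both questions for compact groups, isotropic process noise and arbitrary outputs of the form $0=C_t\xi+\nu$.
We measure a filter by its \emph{ratio}: the worst case, over all data and times, of the constrained energy of its estimate divided by the global minimum.
The results are:
\begin{itemize}
\item On a great sphere, a Riccati equation shifted by its least eigenvalue gives the constrained value function within a factor of $6$ at every point.
\item On a great sphere, a hybrid filter attains ratio $1+\eps$ with a number of states that depends only on $m$ and $\eps$.
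\item On every other orbit, every finite-dimensional filter with a continuous update, or with globally subanalytic update and output maps, has infinite ratio.
\end{itemize}

The positive results assume no bound on the noise or the initial error, and no observability.
To our knowledge they are the first multiplicative guarantees for constrained minimum energy attitude filtering that hold for all data.
The first filter is simple to implement.
The second is a result about memory: its constants are large, and its output requires a nonconvex minimisation of fixed size.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order on symmetric matrices.
A \emph{path} is an absolutely continuous curve with square-integrable derivative.
Every path satisfies
\begin{align}\label{eq:move}
|u(s')-u(s)|^2\le (s'-s)\int_s^{s'}|\dot u|^2 .
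\end{align}
A \emph{unit path} is a path in $\Sph^{m-1}$.
A \emph{great sphere} is the intersection of $\Sph^{m-1}$ with a linear subspace.

A set or map is \emph{globally subanalytic} if it is first-order definable from the real field and the restrictions of analytic functions to compact boxes.
This includes all semialgebraic maps.
These sets form an o-minimal structure \cite{vdd86}, and therefore have the following Vapnik--Chervonenkis property \cite{laskowski}, \cite[Ch.~5]{vdd98}.
For each globally subanalytic $A\subseteq\R^n\times\R^{n'}$ there is an integer $k$ such that no $k$-point set in $\R^{n'}$ has all its subsets cut out by the fibres $A_z=\{w \mid (z,w)\in A\}$.
We also use the Borsuk--Ulam theorem: a continuous map from the boundary of $[-1,1]^{n+1}$ to $\R^n$ takes the same value at some pair of points $a,-a$.

\section{Problem Description}

Let $\grpG\le\SO(m)$ be a compact connected Lie group with Lie algebra $\mathfrak g$, and let $\calM\subseteq\Sph^{m-1}$ be an orbit of positive dimension.
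Consider the system
\begin{align}\label{eq:system}
\dot\xi=-U_t\xi+\mu,\qquad 0=C_t\xi+\nu,\qquad \xi(t)\in\calM\ \text{ for all } t,
\end{align}
with known $U_t\in\mathfrak g$ and $C_t$, unknown errors $\mu,\nu$, and cost
\begin{align*}
\xi(0)^\top H_0\,\xi(0)+\int_0^t \big(Q_s|\mu|^2+\nu^\top R_s\nu\big)\,\td s .
\end{align*}
Here $H_0,R_s\succeq0$ and $Q_s$ is a positive scalar.
The signals $U,C,R,Q,Q^{-1}$ are piecewise continuous and otherwise arbitrary.
In particular, fading-memory costs are included, by multiplying both gains by $e^{\alpha s}$.

The measured values enter through $C_t$, as in the quaternion example of \cite{vgm}.
Explicit outputs $y=C_t\xi+\nu$ take this form when $\xi$ is replaced by $(\xi,1)/\sqrt2$.

\subsection{Error System}

We use the synchronous error of \cite{vgm} without a correction term.
Let $\dot{\hat X}=\hat XU_t$, $\hat X(0)=I$, and $e=\hat X\xi\in\calM$, so that $|\dot e|=|\mu|$.
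Taking $\int Q_s^{-1}\td s$ as the new time variable, the cost becomes $J_t(e)$, where
\begin{align*}
J_{s,t}(u):=\int_s^t\big(|\dot u|^2+u^\top Nu\big),\qquad
J_t(u):=u(0)^\top H_0u(0)+J_{0,t}(u),
\end{align*}
and $N=Q\hat XC^\top RC\hat X^\top$.
A \emph{record} is a pair $(H_0,N)$, with $N_t\succeq0$ piecewise continuous and taken to be left-continuous.
Every record arises with $U=0$, $Q=1$, $R=I$ and $C=N^{1/2}$.
An estimate $\hat e$ gives the state estimate $\hat\xi=\hat X^\top\hat e$, so we work with records from now on.

\subsection{Minimum Energy Filtering}

The \emph{constrained value function} and the \emph{minimum energy} are
\begin{align*}
V_t(e):=\min\{J_t(\gamma)\mid \gamma \text{ is a path in }\calM,\ \gamma(t)=e\},\qquad V_t^\star:=\min_{\calM}V_t .
\end{align*}
As usual for a mechanical Lagrangian on a compact manifold, the minima are attained and $V$ is continuous in $(t,e)$.

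For paths in $\R^m$, let $H_t\succeq0$ solve
\begin{align}\label{eq:H}
\dot H=N-H^2
\end{align}
from $H_0$.
Differentiating $u^\top Hu$ gives
\begin{align}\label{eq:square}
J_t(u)=u(t)^\top H_tu(t)+\int_0^t|\dot u-Hu|^2 .
\end{align}
The cheapest path in $\R^m$ ending at $x$ therefore costs $x^\top H_tx$ and solves $\dot u=Hu$.
We call it the \emph{ambient path} to $x$.
It depends linearly on $x$, and its norm is nondecreasing in time.
Equation \eqref{eq:H} is the Hessian equation of \cite{vgm} with input matrix $B_t=I$.
It does not approximate $V_t$ within any factor: if $H_0=0$ and $N=I$, then $V_t=t$ while $H_t=\tanh(t)I$.

A \emph{filter with $n$ states} is a time-invariant causal system with state $z(t)\in\R^n$, initialised from $H_0$ and driven by $N$, with output $\hat e=\Phi(z)\in\calM$.
A clock may be one of the states.
The filter has \emph{ratio at most $\rho$} if
\begin{align*}
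V_t(\hat e(t))\le\rho\,V_t^\star\qquad\text{for every record and every } t\ge0 .
\end{align*}
Some regularity must be imposed, since one real number can encode a whole record.
Let $F(z,N)$ be the state reached from $z$ in unit time under a constant input $0\preceq N\preceq I$.
The filter is \emph{regular} if, on some $F$-invariant set containing its initial state for $H_0=0$, either
\begin{itemize}
\item $F$ is continuous (and $\Phi$ is arbitrary), or
\item $F$ and $\Phi$ are globally subanalytic.
\end{itemize}
The first case includes every forward complete, locally Lipschitz differential equation.
The second allows switching logic.

\begin{theorem}\label{thm:main}
For the system \eqref{eq:system}, the following are equivalent.
\begin{enumerate}
\item[(i)] Some regular filter with finitely many states has finite ratio.
\item[(ii)] For every $\eps>0$, some regular filter with finitely many states has ratio at most $1+\eps$.
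\item[(iii)] $\calM$ is a great sphere.
\end{enumerate}
\end{theorem}

Clearly (ii) implies (i).
Theorem \ref{thm:scheme} shows that (iii) implies (ii), and Theorem \ref{thm:lower} shows that (i) implies (iii).

\begin{remark}
Replacing $|\mu|^2$ by a Riemannian metric that lies between $|\mu|^2$ and $\kappa|\mu|^2$ changes every cost by a factor of at most $\kappa$.
The equivalence of (i) and (iii) therefore holds for any fixed anisotropic process noise metric.
We prove (ii) only in the isotropic case.
\end{remark}

\section{Observer Design}

In this section $\calM$ is a great sphere.
After restriction to its linear span, we may assume that $\calM=\Sph^{m-1}$ with $m\ge2$.
The lemmas are proved in the Appendix.

\subsection{The Shifted Riccati Filter}

On the sphere, a multiple of the identity is a constant cost, and process noise cannot reduce it.
This suggests replacing \eqref{eq:H} by
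\begin{align}\label{eq:W}
\dot W=N-K^2,\qquad K:=W-\lmin(W)I,\qquad W_0=H_0 .
\end{align}
That $W_t$ gives a lower bound for $V_t$ follows by completing a square, as in \cite{coote,zamani2011}.
The upper bound is harder.
At a saddle point of $e^\top We$ on the sphere, the gradient vanishes but $Ke$ does not, so \eqref{eq:W} lowers the value in a way that no motion of $e$ can match.
We resolve this by moving $e$ together with the cheapest point within $45^\circ$ of it.

\begin{lemma}\label{lem:cap}
Let $K\succeq0$ be singular, let $e$ be a unit vector, and let $p$ minimise $p^\top Kp$ over the unit vectors with $\langle p,e\rangle\ge1/\sqrt2$.
Then there is a skew-symmetric matrix $\Omega$ with
\begin{align}\label{eq:cap}
|\Omega e|^2-4\langle Ke,\Omega e\rangle-8\langle Kp,\Omega p\rangle+2|Ke|^2+4|Kp|^2\le0 .
\end{align}
\end{lemma}

\begin{theorem}\label{thm:six}
Let $\calM=\Sph^{m-1}$.
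For every record, \eqref{eq:W} has a solution for all time, and
\begin{align}\label{eq:six}
e^\top W_te\;\le\; V_t(e)\;\le\;6\,e^\top W_te\qquad\text{for all } t\ge0,\ e\in\calM .
\end{align}
Taking $\hat e$ to be a unit eigenvector for $\lmin(W_t)$ gives a regular filter with $m(m+1)/2$ states and ratio at most $6$.
\end{theorem}

\begin{proof}
The right side of \eqref{eq:W} is locally Lipschitz in $W$.
Since $K$ vanishes on the lowest eigenspace, $\lmin(W_t)$ is nondecreasing.
Hence $0\preceq W_t\preceq H_0+\int_0^tN$, and the solution is global.

Let $Y$ be a matrix-valued path with $m$ rows and $|Y|=1$.
Then $\langle Y,\dot Y\rangle=0$, so
\begin{align}\label{eq:sub}
\frac{\td}{\td t}\tr(Y^\top WY)=\tr(Y^\top NY)-|KY|^2+2\langle KY,\dot Y\rangle\le\tr(Y^\top NY)+|\dot Y|^2 .
\end{align}
Integrating along a unit path gives the lower bound in \eqref{eq:six}.

For the upper bound, define
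\begin{align*}
D(t):=\max\big\{V_t(e)-2e^\top W_te-4p^\top W_tp \;\big|\; e,p\in\calM,\ \langle p,e\rangle\ge1/\sqrt2\big\}.
\end{align*}
This function is continuous, and $D(0)\le0$.
Fix $t>0$ and a maximising pair $(e,p)$.
Lemma \ref{lem:cap} applies to $K_t,e,p$ and supplies $\Omega$.
The pair $e_h=\exp(-h\Omega)e$, $p_h=\exp(-h\Omega)p$ is admissible in the definition of $D(t-h)$.
As $h\downarrow0$, extending an optimal path to $e_h$ by this rotation gives
\begin{align*}
V_t(e)-V_{t-h}(e_h)\le h\big(|\Omega e|^2+e^\top N_te\big)+o(h).
\end{align*}
For $x=e$ and $x=p$, equation \eqref{eq:W} gives
\begin{align*}
x^\top W_tx-x_h^\top W_{t-h}x_h=h\big(x^\top N_tx-|K_tx|^2+2\langle K_tx,\Omega x\rangle\big)+o(h).
\end{align*}
Thus $\limsup_{h\downarrow0}(D(t)-D(t-h))/h$ is at most the left side of \eqref{eq:cap} minus $e^\top N_te+4p^\top N_tp$, and is therefore nonpositive.
A continuous function with this property at every $t>0$ is nonincreasing, so $D\le0$.
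Taking $p=e$ proves \eqref{eq:six}.
Finally, $V_t(\hat e)\le6\lmin(W_t)\le6V_t^\star$.
\end{proof}

\begin{remark}
The states consistent with the data and an energy budget $E$ form the set $\{V_t\le E\}$.
By \eqref{eq:six}, this set lies between $\{e^\top W_te\le E/6\}$ and $\{e^\top W_te\le E\}$, which gives a global counterpart of the ellipsoids of \cite{bertsekas}.
The constant in \eqref{eq:six} cannot be lowered below $\pi^2/4$: take $N=0$, $H_0=j(I-pp^\top)$ and $e\perp p$, and let $j\to\infty$.
\end{remark}

\subsection{The Checkpoint Filter}

To reach ratio $1+\eps$, we impose the manifold constraint at a bounded number of past times as well as at the present.
The data between these times can be summarised exactly.
By linear filtering theory \cite{ljung}, the least value of $J_{s,t}$ over paths in $\R^m$ from $x$ to $x'$ is the quadratic form
\begin{align*}
A_{s,t}(x,x')=x^\top Ox+(x'-\Psi x)^\top P^{-1}(x'-\Psi x),
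\end{align*}
where $(P,\Psi,O)=(0,I,0)$ at time $s$ and
\begin{align}\label{eq:block}
\dot P=I-PNP,\qquad \dot\Psi=-PN\Psi,\qquad \dot O=\Psi^\top N\Psi .
\end{align}
Two adjacent forms are merged by minimising over their common point, which is a Schur complement.

Fix $\eps\in(0,1]$, and set $\ell:=\lceil600/\eps\rceil$ and $\theta:=\ell^{-6}$.
Call an interval $[s,s']$ \emph{clear at time} $r\ge s'$ if $H_r$ has no eigenvalue $h$ with
\begin{align*}
h\,(s'-s)>\theta\qquad\text{and}\qquad h\,(r-s')<1/\theta .
\end{align*}
The filter maintains \emph{checkpoints} $0=s_0<\dots<s_k\le t$, which cut $[0,t]$ into \emph{blocks}.
It stores $H_t$, the ages $t-s_i$, the forms $A_{s_{i-1},s_i}$, and the matrices \eqref{eq:block} for $[s_k,t]$.
It starts with $k=0$ and follows three rules.
\begin{itemize}
\item \emph{Insertion.} When $(t-s_k)\|H_t\|$ reaches $\theta$, make $t$ a checkpoint.
\item \emph{Deletion.} After each insertion, while there is an index $0<i<k$ for which $[s_{i-1},s_{i+1}]$ is clear at time $t$, delete the oldest such $s_i$ and merge its two forms.
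\item \emph{Output.} For $\tau\ge0$, let $v(\tau)$ be the minimum of $J_t(u)$ over paths in $\R^m$ that have unit norm at $t$ and at all checkpoints in $[t-\tau,t]$.
If $v(t)=0$, put $\tau=t$.
Otherwise put $\tau=\frac12\sup\{\tau'\mid\tau'v(\tau')\le\ell^2\}$.
Output $\hat e=u(t)$ for a minimiser $u$ of $v(\tau)$.
\end{itemize}
The output depends only on the stored forms and $H_0$, which is also stored, and a minimiser can be chosen semialgebraically.
Since $H$ is locally bounded, insertions do not accumulate.
By construction, \emph{every block is clear at some time between its right endpoint and $t$}.

The deletion rule is inspired by smooth histograms \cite{bo,braverman}, whose size grows with the logarithm of the dynamic range of the data.
Here the size is bounded, because only $m$ time scales matter at once.

\begin{lemma}\label{lem:count}
After each round of deletions there are at most $2m(\theta^{-2}+1)+2$ checkpoints.
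\end{lemma}

These checkpoints suffice to keep an optimal path near the sphere throughout the selected window.

\begin{lemma}\label{lem:shell}
Let $\tau>0$ satisfy $\tau v(\tau)\le\ell^2$, and let $u$ be a minimiser of $v(\tau)$.
There is a path $\bar u$ with $\bar u(t)=u(t)$, $J_t(\bar u)\le v(\tau)$, and $|\bar u|\ge1-4/\ell$ on $[\max(0,t-\tau),t]$.
\end{lemma}

The ambient cost before the window plays the role of an arrival cost in moving horizon estimation \cite{rao}.
It may be far from the constrained cost, but the next lemma bounds the effect of this on the estimate.

\begin{lemma}\label{lem:window}
Let $0<\tau\le t$ and $s=t-\tau$.
Let $\gamma$ be a unit path on $[s,t]$ with $J_{s,t}(\gamma)\le E$, and suppose that $J_{s,t}(\gamma)\le J_{s,t}(\beta)+\eta$ for every unit path $\beta$ with $\beta(s)=\gamma(s)$.
Then, for every integer $\ell\ge19$,
\begin{align*}
V_t(\gamma(t))\le V_t^\star+\eta+84\,(E/\ell+\ell/\tau).
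\end{align*}
\end{lemma}

Let $E_t(T)$ be the minimum of $J_{t-T,t}$ over unit paths.
This is at most the energy of the actual noise over the last $T$ units of time.

\begin{theorem}\label{thm:scheme}
Let $\calM=\Sph^{m-1}$ and $\eps\in(0,1]$.
The checkpoint filter is regular and has $O(m^3\eps^{-12})$ states.
For every record and every $t\ge0$,
\begin{align}\label{eq:ratio}
V_t(\hat e(t))\le(1+\eps)V_t^\star .
\end{align}
Moreover, however large the earlier noise was,
\begin{align}\label{eq:recent}
V_t(\hat e(t))-V_t^\star\le\eps E_t(T)+\frac{10^6}{\eps T}\qquad\text{for all } 0<T\le t .
\end{align}
\end{theorem}

\begin{proof}
Each block needs $O(m^2)$ numbers, so Lemma \ref{lem:count} gives the number of states.
If $v(t)=0$, the minimiser is a constant unit path of zero cost and both bounds hold.
Otherwise $0<\tau<\infty$.
Put $a=\ell^2/\tau$.
Since $v$ is nondecreasing, the choice of $\tau$ gives
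\begin{align}\label{eq:level}
v(\tau)\le a<3v(3\tau).
\end{align}

Let $s=\max(0,t-\tau)$, take $\bar u$ from Lemma \ref{lem:shell}, and set $\gamma=\bar u/|\bar u|$ on $[s,t]$.
Then $\gamma(t)=\hat e$ and $|\dot\gamma|\le|\dot{\bar u}|/|\bar u|$.
The other terms of the cost are homogeneous quadratic forms, and $(1-4/\ell)^{-2}\le1+10/\ell$.
By \eqref{eq:square},
\begin{align}\label{eq:round}
\gamma(s)^\top H_s\gamma(s)+J_{s,t}(\gamma)\le(1+10/\ell)\,v(\tau).
\end{align}
Any unit path $\beta$ on $[s,t]$, preceded by the ambient path to $\beta(s)$, is admissible for $v(\tau)$.
Hence
\begin{align}\label{eq:relax}
v(\tau)\le\beta(s)^\top H_s\beta(s)+J_{s,t}(\beta).
\end{align}
If $s=0$, these two inequalities give $V_t(\hat e)\le V_t^\star+10a/\ell$.
If $s>0$, they show that Lemma \ref{lem:window} applies with $\eta=10a/\ell$ and $E=5a/4$.
Since $\ell/\tau=a/\ell$, in both cases
\begin{align}\label{eq:excess}
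V_t(\hat e)-V_t^\star\le200\,a/\ell .
\end{align}
Every unit path is admissible for $v(3\tau)$, so $a<3V_t^\star$ by \eqref{eq:level}.
This proves \eqref{eq:ratio}.

If $T\le6\tau$, then $a\le6\ell^2/T$.
If $T>6\tau$, take $\beta$ attaining $E_t(T)$, and let $\chi$ be $0$ up to $t-T$, $1$ from $t-T/2$ onwards, and linear in between.
The path $\chi\beta$, extended by zero, is admissible for $v(3\tau)$ and costs at most $E_t(T)+2/T$.
In either case $a\le3E_t(T)+6\ell^2/T$, and \eqref{eq:excess} gives \eqref{eq:recent}.

It remains to check regularity.
For inputs $0\preceq N\preceq I$, the condition $0\preceq H\preceq I$ is invariant, so at most $1/\theta+1$ insertions occur in unit time.
For constant $N$, the solutions of \eqref{eq:H} and \eqref{eq:block} after time $h\le1$ are rational functions of their initial values and of the entries of
$\exp\big(h\big(\begin{smallmatrix}0&I\\N&0\end{smallmatrix}\big)\big)$.
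These entries are analytic functions of $(h,N)$, which ranges over a compact set.
The flows, and hence the successive insertion times, are therefore globally subanalytic.
The insertion, deletion and output maps are semialgebraic.
Since a bounded number of compositions is involved, $F$ and $\Phi$ are globally subanalytic.
\end{proof}

\section{Obstruction on Other Orbits}

An orbit that bends inside the sphere has a linear output whose cost is quartic along some curve.
The time for which such an output is remembered depends on the distance from its zero, so independent information can be stored at arbitrarily many distances.
Write $d(x,x'):=\min(|x-x'|,|x+x'|)$, which satisfies the triangle inequality.

\begin{lemma}\label{lem:quartic}
Suppose that $\calM$ is not a great sphere.
Then there are $p\in\calM$, an orthogonal projector $\Pi$ with $\Pi p=0$, and constants $c\ge1$ and $0<r_0\le1$, such that $f(x):=|\Pi x|^2$ has the following properties.
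\begin{enumerate}
\item[(a)] If $x\in\calM$ and $d(x,p)\le2r_0$, then $f(x)\ge d(x,p)^4/c$.
\item[(b)] For each $0<r\le r_0$ there is $\zeta\in\calM$ with $d(\zeta,p)=r$ and $f(\zeta)\le cr^4$, which is joined to $p$ by a curve in $\calM$ of length at most $2r$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
If $\calM$ is not a great sphere, then no regular filter with finitely many states has finite ratio, even on records with $H_0=0$ and $0\preceq N\preceq I$.
If the filter has $n$ states and $F$ is continuous, its worst ratio up to time $T\ge 1$ is at least $c_\calM T^{1/(4n+4)}$, where $c_\calM>0$ depends only on $\calM$.
\end{theorem}

\begin{proof}
Suppose that the ratio is at most $\rho\ge1$.
Fix an integer $k\ge1$, and put $\Lambda=\lceil1300c\rho\rceil$, $b=\lceil r_0^{-2}\rceil$, and
\begin{align*}
\tau_j=b\Lambda^{4k-2j},\qquad \kappa_j=\frac1{\Lambda\tau_j},\qquad r_j=r_0\Lambda^{2j-2k},\qquad E_j=\kappa_jr_j^2\qquad(0\le j\le k).
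\end{align*}
Let $t=\tau_0$, and let $\zeta_j$ be given by Lemma \ref{lem:quartic}(b) for $r=r_j$.

For $a\in[-1,1]^k$, define a record on $[0,t-1]$ with $H_0=0$ by the $k$ pulses
\begin{align*}
N=\Lambda^{a_j}\kappa_jr_j^{-2}\,\Pi\quad\text{on }(t-\tau_j,\,t-\tau_j+1],\qquad 1\le j\le k,
\end{align*}
and $N=0$ elsewhere.
The coefficients are at most $1/(\tau_jr_j^2)\le1$.
\emph{Query $j$} continues the record with $N=\kappa_j(I-\zeta_j\zeta_j^\top)$ on $(t-1,t]$.
Its cost rate at $x$ lies between $\kappa_jd(x,\zeta_j)^2/2$ and $\kappa_jd(x,\zeta_j)^2$.
We claim that, if $a_j=\pm1$, the estimate after query $j$ satisfies
\begin{align}\label{eq:bit}
d(\hat e,\zeta_j)\le r_j/4\quad\Longleftrightarrow\quad a_j=-1 .
\end{align}
Let $\gamma$ be a path attaining $V_t(\hat e)$.

Suppose that $a_j=-1$.
Consider the path that stays at $p$ until $t-\tau_{j-1}+1$, moves at constant speed to reach $\zeta_j$ at $t-\tau_j$, and stays there.
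The move lasts at least $\tau_{j-1}/2=\Lambda/(2\kappa_j)$, so it costs at most $8E_j/\Lambda$.
Pulse $j$ costs at most $cE_j/\Lambda$, and pulse $i>j$ costs at most $cE_j\Lambda^{1-2(i-j)}$.
The earlier pulses and the query cost nothing.
Thus $J_t(\gamma)\le11c\rho E_j/\Lambda$.
At some time during the query, therefore, $d(\gamma,\zeta_j)^2\le22c\rho r_j^2/\Lambda$.
By \eqref{eq:move} and $\kappa_j\le1$,
\begin{align*}
d(\hat e,\zeta_j)\le(\sqrt{22}+\sqrt{11})\sqrt{c\rho/\Lambda}\;r_j\le r_j/4 .
\end{align*}

Suppose that $a_j=1$.
Staying at $p$ costs at most $E_j$, so $J_t(\gamma)\le\rho E_j$.
By \eqref{eq:move}, $\gamma$ stays within $\sqrt{\rho E_j\tau_j}=r_j\sqrt{\rho/\Lambda}\le r_j/4$ of $\hat e$ on $[t-\tau_j,t]$.
If $d(\hat e,\zeta_j)\le r_j/4$, then $r_j/2\le d(\gamma,p)\le3r_j/2$ throughout pulse $j$.
By Lemma \ref{lem:quartic}(a), this pulse costs at least $\Lambda E_j/(16c)>\rho E_j$, a contradiction.
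This proves \eqref{eq:bit}.

Let $z(a)$ be the filter state at time $t-1$.
If $F$ is continuous, take $k=n+1$.
As in the theory of nonlinear widths \cite{devore}, the Borsuk--Ulam theorem gives a point $a$ with $z(a)=z(-a)$ and $|a_j|=1$ for some $j$.
Query $j$ then produces the same estimate for $a$ and $-a$, contradicting \eqref{eq:bit}.
The ratio $\rho$ thus fails by time $b\lceil1300c\rho\rceil^{4n+4}$, which gives the stated growth.

If $F$ and $\Phi$ are globally subanalytic, then so is the set of $(z,\kappa,\zeta)$, with $\kappa\in[0,1]$ and $|\zeta|=1$, for which
\begin{align*}
d\big(\Phi(F(z,\kappa(I-\zeta\zeta^\top))),\zeta\big)\le d(\zeta,p)/4 .
\end{align*}
By \eqref{eq:bit}, its fibres over the states $z(a)$, $a\in\{-1,1\}^k$, cut out every subset of the $k$ points $(\kappa_j,\zeta_j)$.
Since $k$ is arbitrary, this contradicts the Vapnik--Chervonenkis property.
\end{proof}

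\begin{remark}
An orbit of vectors $(\xi,1)/\sqrt2$ is never a great sphere, so arbitrary \emph{explicit} linear outputs admit no finite ratio on any compact orbit.
The records in the proof are poorly observable.
The theorem does not exclude good filters for a restricted family of sensors or under uniform observability.
\end{remark}

\section{Example: Quaternion Attitude Estimation}

Let $q\in\Sph^3$ be an attitude quaternion with rotation matrix $X$.
Consider
\begin{align*}
\dot q=\tfrac12\,q*(0,\omega+w),\qquad y_i=X^\top\mathring y_i+\nu_i,
\end{align*}
with measured angular velocity $\omega$, known reference vectors $\mathring y_i$, and cost rate $|w|^2/\sigma^2+\sum_ik_i|\nu_i|^2$.
The reference vectors and the gains $\sigma>0$, $k_i\ge0$ may vary with time.
Following \cite{choukroun,vgm}, define
\begin{align*}
Uq:=-\tfrac12\,q*(0,\omega),\qquad C_iq:=q*(0,y_i)-(0,\mathring y_i)*q .
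\end{align*}

\begin{corollary}
For this problem, a lowest unit eigenvector of the solution of the ten-state equation
\begin{align*}
\dot W=WU-UW+\sum_ik_iC_i^\top C_i-\frac{\sigma^2}{4}\big(W-\lmin(W)I\big)^2,\qquad W_0=H_0,
\end{align*}
has ratio at most $6$, and the checkpoint filter has ratio at most $1+\eps$ with $O(\eps^{-12})$ states.
If single components of vectors may also be measured, with arbitrary nonnegative time-varying gains, then no regular filter with finitely many states has finite ratio.
Here regularity refers to the dependence on the state and on bounded measurements and gains.
\end{corollary}

\begin{proof}
For unit $q$ we have $|C_iq|=|\nu_i|$ and $|\mu|=|w|/2$ exactly.
The first problem is therefore \eqref{eq:system} on $\Sph^3$ with $Q=4/\sigma^2$, and the displayed equation is \eqref{eq:W} in the original coordinates.

For the second problem, embed $\SO(3)$ in $\Sph^9$ by $X\mapsto(X,1)/2$, and take $\omega=0$ and $\sigma^2=2$.
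Let $\mathbf e_3$ be the third coordinate vector.
One vector and one component give the cost
\begin{align*}
f=|X^\top\mathbf e_3-\mathbf e_3|^2+(X_{11}-1)^2=4(q_1^2+q_2^2)+4(q_2^2+q_3^2)^2,
\end{align*}
where $(q_1,q_2,q_3)$ is the vector part of $q$.
This vanishes at $X=I$ and satisfies (a) and (b) of Lemma \ref{lem:quartic} there, with $\zeta$ a rotation about $\mathbf e_3$.
Three vectors give the query cost $|X-Z|^2/4=d(X,Z)^2$ for any $Z\in\SO(3)$.
The proof of Theorem \ref{thm:lower} uses no other property of the costs.
\end{proof}

\section{Conclusion}

For compact embedded systems with isotropic process noise and arbitrary implicit linear outputs, regular filters with finitely many states can approach the global minimum energy either within every factor greater than one or within no factor at all.
The first case occurs exactly on great spheres.
The quaternion embedding is thus able to solve the fully constrained problem to any relative accuracy, but this ability is exceptional within its class.
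We have not determined the best constant in \eqref{eq:six} or the best dependence on $\eps$, nor whether ratio $1+\eps$ is possible without switching or with anisotropic process noise.

\begin{thebibliography}{99}
\small
\bibitem{bertsekas} D.~P. Bertsekas and I.~B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Trans. Automat. Control}, 16, 1971.
\bibitem{braverman} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff and S.~Zhou. Near optimal linear algebra in the online and sliding window models. \emph{FOCS}, 2020. arXiv:1805.03765.
\bibitem{bo} V.~Braverman and R.~Ostrovsky. Smooth histograms for sliding windows. \emph{FOCS}, 2007.
\bibitem{breiten} T.~Breiten, J.~Ramme and J.~Schr\"oder. Approximations of the Mortensen observer using higher order extended Kalman filters. arXiv:2604.25643, 2026.
\bibitem{cm} M.~Chaleyat-Maurel and D.~Michel. Des r\'esultats de non existence de filtre de dimension finie. \emph{Stochastics}, 13, 1984.
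\bibitem{choukroun} D.~Choukroun, I.~Y. Bar-Itzhack and Y.~Oshman. Novel quaternion Kalman filter. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 42, 2006.
\bibitem{coote} P.~Coote, J.~Trumpf, R.~Mahony and J.~C. Willems. Near-optimal deterministic filtering on the unit circle. \emph{IEEE CDC}, 2009.
\bibitem{devore} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.
\bibitem{laskowski} M.~C. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.}, 45, 1992.
\bibitem{liuqi} S.~Liu and Y.~Qi. Structure-preserving spectral dynamic programming on compact Lie groups. arXiv:2607.20854, 2026.
\bibitem{ljung} L.~Ljung, T.~Kailath and B.~Friedlander. Scattering theory and linear least squares estimation, Part I: Continuous-time problems. \emph{Proc. IEEE}, 64, 1976.
\bibitem{mortensen} R.~E. Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.}, 2:386--394, 1968.
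\bibitem{polik} I.~P\'olik and T.~Terlaky. A survey of the S-lemma. \emph{SIAM Review}, 49, 2007.
\bibitem{rao} C.~V. Rao, J.~B. Rawlings and D.~Q. Mayne. Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations. \emph{IEEE Trans. Automat. Control}, 48, 2003.
\bibitem{saccon} A.~Saccon, J.~Trumpf, R.~Mahony and A.~P. Aguiar. Second-order-optimal minimum-energy filters on Lie groups. \emph{IEEE Trans. Automat. Control}, 61, 2016.
\bibitem{sridharan} S.~Sridharan and W.~M. McEneaney. Deterministic filtering and dimensionality reduction for optimal attitude estimation on SO(3). arXiv:1211.1453, 2012.
\bibitem{vdd86} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.}, 15, 1986.
\bibitem{vdd98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
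\bibitem{vgm} P.~van Goor and R.~Mahony. Global minimum energy state estimation for embedded nonlinear systems with symmetry. \emph{IEEE CDC}, 2024. arXiv:2409.08623.
\bibitem{widman} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5, 1971.
\bibitem{zamani2011} M.~Zamani, J.~Trumpf and R.~Mahony. Near-optimal deterministic filtering on the rotation group. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{zamani2013} M.~Zamani, J.~Trumpf and R.~Mahony. Minimum-energy filtering for attitude estimation. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
Put $a=p^\top Kp$.
If $a=0$, then $Kp=0$ and
\begin{align*}
0\le\langle Ke,e\rangle=\big\langle Ke,\,e-\langle e,p\rangle p\big\rangle\le|Ke|/\sqrt2 .
\end{align*}
Hence $g:=Ke-\langle Ke,e\rangle e$ satisfies $2|g|^2\ge|Ke|^2$.
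For $\Omega=2(ge^\top-eg^\top)$, the left side of \eqref{eq:cap} is $2|Ke|^2-4|g|^2\le0$.

Now let $a>0$.
Every local minimum of a quadratic form on the sphere is global, so $p$ lies on the boundary of the cap.
Write $e=(p+p')/\sqrt2$, where $p'\perp p$ is a unit vector.
First-order optimality gives $Kp=ap+bp'$ with $b\ge0$.
Since $p'$ also lies in the cap, $k:=p'^\top Kp'-a\ge0$.

We show that $a\le b$ by an argument familiar from the S-lemma \cite{polik}.
Let $K'=K-2b\,ee^\top-(a-b)I$ and $\phi(x)=2\langle x,e\rangle^2-|x|^2$.
Then $K'p=0$.
If $\phi(x)=0$, minimality of $p$ gives $x^\top K'x=x^\top Kx-a|x|^2\ge0$.
Since $\phi(x+sp)=\phi(x)+2s\langle x,p'\rangle$, every $x$ with $\langle x,p'\rangle\ne0$ can be moved along $p$ to the cone $\phi=0$, without changing $x^\top K'x$.
Thus $K'\succeq0$.
Evaluating $K'$ on a unit vector in $\ker K$ gives $a\le b$.

Let $r$ be the component of $Ke$ orthogonal to $p$ and $p'$, so that
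\begin{align*}
Ke=\big((a+b)p+(a+b+k)p'\big)/\sqrt2+r .
\end{align*}
Set $\omega=k+4b$ and $\Omega=\omega(p'p^\top-pp'^\top)+2(re^\top-er^\top)$.
Then $\Omega e=\omega(p'-p)/\sqrt2+2r$ and $\Omega p=\omega p'+\sqrt2\,r$.
The left side of \eqref{eq:cap} equals
\begin{align*}
-(k+4b)^2-2|r|^2+(a+b)^2+(a+b+k)^2+4(a^2+b^2).
\end{align*}
Since $0<a\le b$, this is at most $-(k+4b)^2+12b^2+(2b+k)^2=-4kb\le0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
For each remaining index $0<i<k$, some eigenvalue $h$ of $H_t$ satisfies $s_{i+1}-s_{i-1}>\theta/h$ and $t-s_{i+1}<1/(\theta h)$.
Fix $h$ and the parity of $i$.
The corresponding points $s_{i+1}$ are more than $\theta/h$ apart and lie in an interval of length $1/(\theta h)$, so there are at most $\theta^{-2}+1$ of them.
Sum over the eigenvalues and parities, and add $s_0$ and $s_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shell}]
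Put $s=\max(0,t-\tau)$.
Call a block \emph{short} if its length is at most $\tau/\ell^4$.
Consider a block whose right endpoint lies in $[s,t]$, so that $u$ has unit norm there.
If the block is short, then \eqref{eq:move} and $J_t(u)\le\ell^2/\tau$ give $\big||u|-1\big|\le1/\ell$ on it.
If it is not short, let $r$ be a time between its right endpoint and $t$ at which it is clear.
By the definition of clear,
\begin{align}\label{eq:gap}
H_r\text{ has no eigenvalue in the open interval }(\ell^{-2}/\tau,\ \ell^6/\tau).
\end{align}
If \eqref{eq:gap} holds for no $r\in[s,t]$, then all these blocks are short and we take $\bar u=u$.

Otherwise, let $r$ be the last time in $[s,t]$ at which \eqref{eq:gap} holds.
It exists because $H$ is continuous.
Every block ending after $r$ is short, so $\big||u|-1\big|\le1/\ell$ on $[r,t]$.
Define $\bar u$ by replacing $u$ on $[0,r]$ with the ambient path to $x=u(r)$.
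This does not increase the cost, and $x^\top H_rx\le\ell^2/\tau$.

Split $x=x_-+x_+$ into its spectral components below and above the gap \eqref{eq:gap}.
Let $u_\pm$ be the ambient paths to $x_\pm$, so that $\bar u=u_-+u_+$ on $[0,r]$.
We have $|x_+|\le\ell^{-2}$, and hence $|u_+|\le\ell^{-2}$ on $[0,r]$.
Since $|x|\le2$, the path $u_-$ costs $x_-^\top H_rx_-\le4\ell^{-2}/\tau$, so \eqref{eq:move} gives $|u_--x_-|\le2/\ell$ on $[s,r]$.
On that interval,
\[
|\bar u|\ge|x|-2/\ell-2/\ell^2\ge1-4/\ell .\qedhere
\]
\end{proof}

The proof of Lemma \ref{lem:window} uses the following consequence of Theorem \ref{thm:six}.

\begin{lemma}\label{lem:splice}
For unit paths $\gamma,\gamma'$ on $[r,r']$, there is a unit path $\beta$ from $\gamma(r)$ to one of $\pm\gamma'(r')$ with
\begin{align*}
J_{r,r'}(\beta)\le6J_{r,r'}(\gamma)+6J_{r,r'}(\gamma')+15/(r'-r).
\end{align*}
\end{lemma}

\begin{proof}
Start \eqref{eq:W} at time $r$ from the initial cost $j(I-\gamma(r)\gamma(r)^\top)$, where $j>0$.
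Apply \eqref{eq:sub} to the two-column path $Y=(\gamma\cos\chi,\ \gamma'\sin\chi)$, with $\chi$ increasing linearly from $0$ to $\pi/2$.
This gives
\begin{align*}
\gamma'(r')^\top W_{r'}\gamma'(r')\le J_{r,r'}(\gamma)+J_{r,r'}(\gamma')+\frac{\pi^2}{4(r'-r)} .
\end{align*}
By Theorem \ref{thm:six}, some unit path ending at $\gamma'(r')$ costs at most six times this, including its initial cost.
As $j\to\infty$, a subsequence of these paths converges uniformly, with weakly convergent derivatives, to a unit path starting at one of $\pm\gamma(r)$.
Lower semicontinuity and $3\pi^2/2<15$ give the bound.
Change the sign of the path if necessary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
All costs are even, so Lemma \ref{lem:splice} lets us switch from one unit path to another, changing the sign of the second if necessary.
Let $\gamma^\star$ attain $V_t^\star$, and put $j(r)=J_{r,t}(\gamma^\star)$.

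We first bound the cost of $\gamma^\star$ on the second half of the window, using the hole-filling argument of \cite{widman}.
For $s\le r<r'\le t$, compare $\gamma^\star$ with the path that switches from it to $\gamma$ during $[r,r']$.
Optimality gives $j(r)\le6(j(r)-j(r'))+6E+15/(r'-r)$, that is,
\begin{align*}
j(r')\le\tfrac56\,j(r)+E+\frac{5}{2(r'-r)} .
\end{align*}
Iterate this along the times $s+\frac\tau2(\frac{11}{12})^i$, $i\ge0$.
Since $j$ is bounded,
\begin{align*}
j(s+\tau/2)\le\sum_{i\ge0}\Big(\frac56\Big)^i\Big(E+\frac{60}\tau\Big(\frac{12}{11}\Big)^i\Big)=6E+\frac{660}\tau .
\end{align*}

Divide $[s+\tau/2,t]$ into $\ell$ equal intervals.
On one of them, $[r,r']$, the costs of $\gamma$ and $\gamma^\star$ sum to at most $(7E+660/\tau)/\ell$.
As $\ell\ge19$, switching in either direction on this interval costs at most
\begin{align*}
\frac{42E}\ell+\frac{3960}{\ell\tau}+\frac{30\ell}\tau\le\Delta:=42\Big(\frac E\ell+\frac\ell\tau\Big).
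\end{align*}
Switching from $\gamma$ to $\gamma^\star$, the hypothesis on $\gamma$ gives $J_{r,t}(\gamma)\le\Delta+j(r')+\eta$.
Switching from $\gamma^\star$ to $\gamma$ then gives
\[
V_t(\gamma(t))\le J_r(\gamma^\star)+\Delta+J_{r',t}(\gamma)\le J_r(\gamma^\star)+j(r')+2\Delta+\eta\le V_t^\star+2\Delta+\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quartic}]
A compact connected totally geodesic submanifold of the sphere is a great sphere.
Hence there are $p\in\calM$ and a unit vector $v\in\mathrm T_p\calM$ with $\mathrm{II}(v,v)\ne0$, where $\mathrm{II}$ is the second fundamental form of $\calM$ in $\Sph^{m-1}$.
Let $\Pi$ be the projector onto $\{p,v\}^\perp$.

Parametrise the points $x\in\calM$ near $p$ by their components $\alpha v+w$ in $\mathrm T_p\calM$, with $w\perp v$, and put $\varrho^2=\alpha^2+|w|^2$.
Then $|x-p|=\varrho+O(\varrho^3)$ and
\begin{align*}
\Pi x=w+\tfrac12\mathrm{II}(\alpha v+w,\alpha v+w)+O(\varrho^3),
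\end{align*}
where the last two terms are orthogonal to $\mathrm T_p\calM$.
If $|w|\ge\varrho^2$, then $|\Pi x|\ge\varrho^2$.
Otherwise, the last two terms sum to $\frac12\varrho^2\mathrm{II}(v,v)+O(\varrho^3)$.
This proves (a) near $p$.
If $-p\notin\calM$, then $\calM$ has no points near $-p$.
If $-p\in\calM$, then $\calM=-\calM$ because $\calM$ is an orbit, and (a) holds near $-p$ because $f$ is even.
The curve $w=0$ gives (b).
\end{proof}

\end{document}
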